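# From Influences Back to Policies: Inverting Influence-Based Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction lets an agent replace the policy of another agent by the *influence* of that policy on a local model. Planning for a team requires the opposite step: given an influence, find a policy that exerts it. In this paper we ask how hard that step is. For any two-agent local-form model, we invert any influence given by a circuit, up to a chosen tolerance. The number of dynamic programming passes is polynomial in the horizon and independent of the numbers of states and observations. As a result, influence search, for teams as well as for Nash equilibria, can be performed in polynomial space, as single-agent planning can. If the influences have error $\varepsilon$, the loss in value is arbitrarily close to $2\varepsilon$, and guaranteeing any smaller loss is NEXP-hard. We also determine which assumptions are needed. With influences that predict only values, the search is EXP-complete, but it returns to polynomial space if every deterministic policy has such a representation. With three agents, planning is NEXP-hard even when the exact incoming influences of an optimal joint policy are given and use no memory.

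## 1. Introduction

Agents that work together rarely need each other's complete plans. A baker needs to know when flour will arrive and how this depends on the orders placed, but not how the mill is run. The miller has the opposite problem: to run the mill so that the promised deliveries take place, whichever orders come in.

Oliehoek, Witwicki and Kaelbling (2021) solve the baker's problem for general factored games. Their *influence-based abstraction (IBA)* maps the policies of the other agents to an *influence point*, and they prove that this point suffices to compute a best response. This paper is about the miller's problem:

> Given an influence, but no policy that produces it, how hard is it to find such a policy?

The question matters for *influence search* (Witwicki & Durfee, 2010), which plans by enumerating influences instead of policies. Such a search is useful only if the influences can be turned back into policies. It has been developed for special classes of problems, and Oliehoek et al. (2021, Section 4.5.1) leave its extension to general teams and games open.

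There is reason to expect inversion to be hard. An influence can have a short description while making exponentially many predictions, and the policy must honor these against every behavior of the influenced agent. This is a zero-sum game with private information, and such games are EXP-complete in general (Feige & Kilian, 1997). Team planning itself is NEXP-complete (Bernstein et al., 2002), whereas single-agent planning is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987).

We show that inversion has the complexity of single-agent planning. Our contributions are as follows:

1. For two agents, influences can be inverted in polynomial space (Theorem 1).
2. Influence search therefore extends to all two-agent local-form models. It competes with every joint policy whose influences can be represented with error $\varepsilon$, losing at most $2\varepsilon$ plus a chosen tolerance (Theorem 2).
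3. The same guarantee for teams holds with representations that predict only values, provided that they cover all deterministic policies (Theorem 3).
4. The constant 2 is optimal, the proviso in Theorem 3 is necessary, and incoming influences do not suffice for three agents (Theorems 4 and 5).

Section 2 provides background, and Section 3 introduces the learning procedure that we build on. Section 4 presents inversion and its use in influence search. Section 5 treats representations that predict only values, and Section 6 proves the lower bounds. Section 7 discusses related work and Section 8 concludes.

## 2. Background

### 2.1 Local-Form Models

A *factored partially observable stochastic game (fPOSG)* has $n$ agents, a horizon $H$, and a state made of finite-valued factors. A Bayesian network gives the initial state, and a two-stage dynamic Bayesian network (2DBN) gives the transitions and observations. Each agent has at most $A$ actions.

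At stage $t\in\{0,\dots,H-1\}$ an agent knows its *action-observation history (AOH)* $h=(a^0,o^1,\dots,a^{t-1},o^t)$. Its policy $\pi$ maps AOHs to distributions over actions. For a sequence containing the agent's actions and observations, $\pi[\cdot]$ is the product of the probabilities with which $\pi$ takes those actions. A mixture of policies is equivalent to a policy, with $\pi[\cdot]$ the weighted average (Kuhn, 1953).

**Definition 1** (Local-form model; Oliehoek et al., 2021). A *local-form model (LFM)* is an fPOSG with a set of factors $x_i$ for each agent, called its local state. The observations and rewards of agent $i$ depend only on $x_i$ and its own action. Its *influence sources* $u$ are the other factors, and the actions of other agents, that have an edge into $x_i$.

We take these edges to cross a stage. Our algorithms use only the form (2.1) below, so intra-stage edges do not affect them.

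We scale the return $G_i$ of agent $i$ to lie in $[0,1]$, whatever values the sources take. Its value is $V_i(\pi)=\mathbf E[G_i]$. The *team value* is $V=\frac1n\sum_iV_i$, with optimum $V^*$. Unless stated otherwise there are two agents, and $j$ is the agent other than $i$.

### 2.2 Influence Models

The *local history* $\ell^t$ of agent $i$ lists its local states, actions and observations up to stage $t$. We write $\ell=\ell^H$. The influence of $\pi_j$ is the conditional distribution of the sources given $\ell^t$.

**Definition 2** (Influence model). An *influence model* $\hat I_i$ is a Boolean circuit that computes a distribution over the sources from $\ell^t$. A *family* of models is a circuit with an additional input string $\theta$.

This covers tables over d-separating sets, compressed statistics of such sets, and fixed-precision recurrent networks. Drawing the sources from $\hat I_i$ gives an *influence-augmented local model (IALM)*, in which a policy has value $\hat V_i(\pi_i)$. The probabilities of $\ell$ in the fPOSG and in the IALM are, respectively,

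$$\pi_i[\ell]\,P(\ell\mid\pi_j)\qquad\text{and}\qquad\pi_i[\ell]\,\hat P(\ell).\tag{2.1}$$

Here $P$ and $\hat P$ are the probabilities of $\ell$ when agent $i$ takes the actions listed in it. The total variation distance between the two distributions is

$$\Delta(\pi_i,\pi_j)=\sum_\ell\pi_i[\ell]\,\big(\hat P(\ell)-P(\ell\mid\pi_j)\big)^+ .\tag{2.2}$$

**Definition 3** (Description). The model $\hat I_i$ *$\varepsilon$-describes* $\pi_j$ if $\Delta(\pi_i,\pi_j)\le\varepsilon$ for all $\pi_i$. It *$\varepsilon$-describes $\pi_j$ in value* if $|V_i(\pi_i,\pi_j)-\hat V_i(\pi_i)|\le\varepsilon$ for all $\pi_i$. Given a family for each agent, a joint policy is described if each of its policies is described by some member of the other agent's family.

The first notion implies the second, since $G_i$ is a function of $\ell$. The exact influence $0$-describes $\pi_j$. So does its restriction to any set of variables that d-separates the sources from the rest of the local history. By coupling, errors in total variation at individual stages at most add up. For more agents, the definitions apply with $\pi_j$ replaced by the policies of all agents other than $i$.

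### 2.3 Computational Conventions

The input contains the tables of the networks, the circuits, and the horizon in unary. A tolerance $\eta\in(0,1]$ is given with $1/\eta$ in unary. Probabilities and rewards are binary fractions. A policy is *computed in polynomial space* if its action probabilities at any given AOH are.

## 3. Learning on the Tree of Histories

We use counterfactual regret minimization (Zinkevich et al., 2007) with regret matching (Hart & Mas-Colell, 2000). The facts in this section are essentially known. We prove them because we need to control rounding, and because Section 5 modifies the procedure.

Fix one agent. A *score* is a function $f(\pi)=\sum_{h,a}w(h,a)\,\pi[h,a]$, where $h$ ranges over the AOHs of stage $H-1$. Given $f$ and $\pi$, define by backward induction

$$q(h,a)=\begin{cases}w(h,a)&\text{at stage }H-1,\\ \sum_o\bar q(h,a,o)&\text{at earlier stages,}\end{cases}\qquad \bar q(h)=\sum_a\pi(a|h)\,q(h,a).$$

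Let $g(h,a)=q(h,a)-\bar q(h)$ and $r(h)=\max_a|g(h,a)|$.

**Definition 4** (Learner). A *learner* with precision $\kappa$ keeps a vector $Z(h,\cdot)$ for each AOH, initially zero. Its policy at $h$ is $Z^+/\|Z^+\|_1$, rounded to a distribution within $\ell_1$ distance $\kappa$ whose entries have $O(\log(A/\kappa))$ bits. If $Z^+=0$ it takes a fixed action. An *update* with score $f$ computes $g$ for the current policy and adds $g(h,\cdot)$ to each $Z(h,\cdot)$.

**Lemma 1.** *Let $\pi$ be the learner's policy. For every policy $\pi'$,*

$$f(\pi')-f(\pi)=\sum_h\pi'[h]\sum_a\pi'(a|h)\,g(h,a),\tag{3.1}$$

*where $h$ ranges over all stages. Moreover, at every AOH,*

$$\|(Z+g)^+\|_2^2\le\|Z^+\|_2^2+2\kappa r\|Z^+\|_1+Ar^2.\tag{3.2}$$

*Proof.* Let $F_t=\sum_h\pi'[h]\bar q(h)$, summed over stage $t$, and let $F_H=f(\pi')$. Then $F_0=f(\pi)$, and $F_{t+1}-F_t$ is the stage-$t$ part of the sum in (3.1).

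For (3.2), use $\|(Z+g)^+\|_2^2\le\|Z^++g\|_2^2$. Since $\sum_a\pi(a|h)g(h,a)=0$, the rounding guarantee gives $\langle Z^+,g\rangle\le\kappa r\|Z^+\|_1$. Finally, $\|g\|_2^2\le Ar^2$. ∎

An *observation law* is a function $p\ge0$ on AOHs that equals $1$ at the empty history and satisfies $p(h)=\sum_op(h,a,o)$ for every $a$. For every policy, the numbers $\pi[h]p(h)$ then sum to one over each stage. A score is *dominated* by $p$ if $0\le w(h,a)\le p(h)$. In particular, the expectation of a $[0,1]$-valued quantity in a fixed environment is dominated by the observation law of that environment.

**Lemma 2.** *Let a learner with $\kappa\le1/T$ be updated with scores $f_1,\dots,f_T$ that are all dominated by the same observation law. Let $\pi^k$ be its policy before update $k$. For every policy $\pi'$,*

$$\sum_{k=1}^T\big(f_k(\pi')-f_k(\pi^k)\big)\le H\sqrt{2AT}.$$

*Proof.* Backward induction gives $0\le q(h,a)\le p(h)$, so $r(h)\le p(h)$. Before update $k$ we thus have $\|Z^+\|_1\le A(k-1)p(h)$. Summing (3.2), the final vector satisfies

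$$\|Z^+(h,\cdot)\|_2^2\le A\,p(h)^2(\kappa T^2+T)\le2AT\,p(h)^2.$$

By (3.1), the sum in the lemma is at most $\sum_h\pi'[h]\,p(h)\sqrt{2AT}=H\sqrt{2AT}$. ∎

**Lemma 3.** *Suppose that a procedure makes polynomially many updates, with $1/\kappa$ polynomial. Suppose also that its scores and tests are obtained from the input and earlier policies by fixed expressions, built from sums over trajectories, products along trajectories, and comparisons. Then all its policies can be computed in polynomial space.*

*Proof.* Policies are rounded, so all coefficients and all values of $q$, $g$ and $Z$ are binary fractions of polynomial length. We store the outcomes of the tests, and recompute every other number recursively when it is needed. A sum over trajectories needs only a counter and an accumulator of polynomial length. Each update adds $O(H)$ levels to the recursion. ∎

## 4. Inverting an Influence

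We now state our main result. Agent 2 must exert a given influence on agent 1, while securing a given value in its own IALM.

**Theorem 1.** *There is an algorithm that takes a two-agent LFM, models $\hat I_1,\hat I_2$, and numbers $\varepsilon,v,\eta$, and either fails or returns a policy $\pi_2$ such that*

$$\hat I_1\ \ (\varepsilon+\eta)\text{-describes }\pi_2\qquad\text{and}\qquad\hat V_2(\pi_2)\ge v-\eta.$$

*It does not fail if $\hat I_1$ $\varepsilon$-describes some policy $\pi_2^*$ with $\hat V_2(\pi_2^*)\ge v$. It makes $O(A^2H^4/\eta^4)$ updates and runs in polynomial space.*

Lemma 2 does not solve general zero-sum games, because the observation law of one player changes whenever the other changes its policy. Inversion is different because of (2.2), which measures the distance by the probability that is *missing* from the model's trajectories. A trajectory cannot miss more probability than the model gives it. The search for a policy of agent 1 that exposes a discrepancy therefore takes place in one fixed environment, the IALM, however agent 2 behaves.

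We first match the influence against one policy of agent 1, and then against all. Throughout, $\delta=\eta/2$, $T$ is the least power of two with $T\ge8AH^2/\delta^2$, and $\kappa=1/T$. The bound in Lemma 2 is then at most $\delta T/2$.

### 4.1 Matching the Influence Against One Policy

For a policy $\sigma$ of agent 1, the procedure $\mathrm{Match}(\sigma)$ starts a new learner for agent 2. With $\pi$ the current policy of that learner, it repeats the following steps, and fails once it has made $T$ updates.

1. If $\hat V_2(\pi)<v-\delta$, update with the score $\frac12\hat V_2$.
2. Otherwise, if $\Delta(\sigma,\pi)>\varepsilon+\delta$, let $E=\{\ell:P(\ell\mid\pi)<\hat P(\ell)\}$, a set of local trajectories of agent 1. Update with the score $\pi'\mapsto\frac12\Pr(E\mid\sigma,\pi')$.
3. Otherwise, return $\pi$.

**Lemma 4.** *If $\pi_2^*$ as in Theorem 1 exists, then $\mathrm{Match}(\sigma)$ does not fail.*

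*Proof.* Let $\hat p$ be the observation law of agent 2 in its IALM, and $p_\sigma$ its observation law in the fPOSG when agent 1 follows $\sigma$. Every score used is dominated by the observation law $(\hat p+p_\sigma)/2$.

We claim that every score $f$ used satisfies $f(\pi_2^*)-f(\pi)>\delta/2$. In step 1 this is immediate. In step 2, let $e$ be the probability of $E$ under $\sigma$ in the IALM of agent 1. Then

$$e-\Pr(E\mid\sigma,\pi)=\Delta(\sigma,\pi)>\varepsilon+\delta,\qquad e-\Pr(E\mid\sigma,\pi_2^*)\le\Delta(\sigma,\pi_2^*)\le\varepsilon.$$

Subtracting proves the claim. Making $T$ such updates would contradict Lemma 2. ∎

### 4.2 Proof of Theorem 1

Start a learner for agent 1. For $k=1,\dots,T$, let $\sigma^k$ be its policy, compute $\pi^k=\mathrm{Match}(\sigma^k)$, and update with the score $\Delta(\cdot,\pi^k)$. Fail if any call fails. Otherwise return the uniform mixture $\pi_2$ of $\pi^1,\dots,\pi^T$.

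By (2.2), the coefficient of $\Delta(\cdot,\pi^k)$ at $(h,a)$ is

$$\sum_{\ell\text{ containing }(h,a)}\big(\hat P(\ell)-P(\ell\mid\pi^k)\big)^+\ \le\sum_{\ell\text{ containing }(h,a)}\hat P(\ell).$$

The right-hand side is the observation law of agent 1's IALM, evaluated at $h$. It does not depend on $k$, so Lemma 2 applies. For every policy $\sigma$ of agent 1,

$$\Delta(\sigma,\pi_2)\le\frac1T\sum_k\Delta(\sigma,\pi^k)\le\frac1T\sum_k\Delta(\sigma^k,\pi^k)+\frac\delta2\le\varepsilon+\eta.$$

The three steps use the convexity of $(\cdot)^+$, Lemma 2, and the stopping rule of Match. The stopping rule and linearity also give $\hat V_2(\pi_2)\ge v-\delta$.

Lemma 4 excludes failure when $\pi_2^*$ exists. There are at most $T^2+T$ updates, and Lemma 3 gives the space bound. ∎

### 4.3 Influence Search

With inversion available, we can search over any families of models. Write $BR_i(\pi_j)=\max_{\pi_i}V_i(\pi_i,\pi_j)$ for the best-response value.

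**Theorem 2.** *Given a two-agent LFM, a family for each agent, $\varepsilon$ and $\eta$, one can enumerate in polynomial space a list of joint policies with the following property. For every $\varepsilon$-described joint policy $\pi^*$, the list contains a $\pi$ such that, for both agents,*

$$V_i(\pi)\ge V_i(\pi^*)-2\varepsilon-\eta,\qquad BR_i(\pi_j)\le BR_i(\pi_j^*)+2\varepsilon+\eta.$$

*In particular, if $\pi^*$ is a Nash equilibrium, then $\pi$ is a $(4\varepsilon+2\eta)$-Nash equilibrium.*

*Proof.* Let $\beta=\eta/3$. Enumerate the parameters $\theta_1,\theta_2$ and all thresholds $v_1,v_2\in[0,1]$ that are multiples of $\beta$. For each choice, apply Theorem 1 with tolerance $\beta$ to each agent, and list the pair if both runs succeed.

Consider the parameters that describe $\pi^*$ and the thresholds with $v_i\le\hat V_i(\pi_i^*)<v_i+\beta$. Both runs succeed, and

$$V_i(\pi)\ge\hat V_i(\pi_i)-\varepsilon-\beta\ge\hat V_i(\pi_i^*)-\varepsilon-3\beta\ge V_i(\pi^*)-2\varepsilon-\eta.$$

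For any deviation $\sigma$ we have $V_i(\sigma,\pi_j)\le\hat V_i(\sigma)+\varepsilon+\beta\le V_i(\sigma,\pi_j^*)+2\varepsilon+\beta$. ∎

Values and best-response values of the listed policies can be computed in polynomial space by backward induction. We can therefore select the best team policy, or the best approximate equilibrium, from the list. The families need to describe only the one joint policy that we compete with, and nothing is assumed about the memory that this policy uses.

### 4.4 More Than Two Agents

For more agents we also need *outgoing* influences. For an agent $j$, merge all other agents into one agent that pools their observations and local states. An outgoing model of $j$ is an influence model for this merged agent.

**Corollary 1.** *Fix $n$. Suppose that we are given, for each $j$, an outgoing model that $\varepsilon$-describes $\pi_j^*$ and an incoming model $\hat I_j$ that $\varepsilon$-describes $\pi_{-j}^*$. Then a joint policy with team value at least $V(\pi^*)-2n\varepsilon-\eta$ can be computed in polynomial space.*

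*Proof.* Let $\beta=\eta/(n+1)$. Enumerate thresholds as above, invert each outgoing model with tolerance $\beta$, and keep the best joint policy found. For the right thresholds,

$$V_i(\pi_i,\pi_{-i}^*)\ge\hat V_i(\pi_i)-\varepsilon\ge V_i(\pi^*)-2\varepsilon-2\beta.$$

For $j\ne i$, the return $G_i$ is a function of the local trajectory of the agent obtained by merging all but $j$. Replacing $\pi_j^*$ by $\pi_j$ therefore changes $V_i$ by at most $2\varepsilon+\beta$, whatever the others do. There are $n-1$ such replacements. ∎

## 5. Models That Predict Only Values

A model can predict values well while predicting trajectories badly. The argument of Section 4 then fails, since the model no longer dominates the scores. Nevertheless, teams can still be optimized if the families are rich enough.

**Theorem 3.** *Suppose that, in a two-agent LFM, every deterministic policy of each agent is $\varepsilon$-described in value by a member of the other agent's family. Then a joint policy with team value at least $V^*-2\varepsilon-\eta$ can be computed in polynomial space.*

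We first construct a learner that needs no dominating observation law. We then show that two such learners can correct each other.

### 5.1 A Learner That Ignores Outliers

Fix an agent with $M$ AOHs, and let $\delta\in(0,1]$. Let $\kappa$ be the largest power of two with $2A\kappa\le(\delta/2H)^2$, so that $1/\kappa<16AH^2/\delta^2$.

**Definition 5** (Cautious learner). A *cautious learner* has precision $\kappa$ and also keeps a number $s(h)$ for each AOH, initially $2^{-\lceil\log_2M\rceil}$. In an update, $h$ is an *outlier* if $r(h)>\kappa s(h)$. It is *skipped* if it or one of its prefixes is an outlier. The learner adds $g(h,\cdot)$ to $Z(h,\cdot)$ only where $h$ is not skipped. It then adds $r(h)$ to $s(h)$ everywhere.

Lemma 3 applies to this learner as well. For the analysis, fix a deterministic policy $\pi^*$ and a distribution $\mu$ on last-stage pairs $(h,a)$ with $\pi^*[h,a]=1$. The learner knows neither. Let $K$ be the set of deterministic policies that follow $\pi^*$ with high probability:

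$$K=\Big\{\pi'\text{ deterministic}:\ \sum_{h,a}\mu(h,a)\,\pi'[h,a]\ge1-\delta\Big\}.$$

A score $f$ with values in $[0,1]$ is a *correction* for $\pi$ if $f(\pi')\ge f(\pi)+\delta$ for all $\pi'\in K$.

**Lemma 5.** *If every update of a cautious learner is a correction for its current policy, then there are at most $2C\log_2(8MC)$ updates, where $C=80AH^3/\delta^4$.*

*Proof.* Suppose that there are $T\ge1$ updates. Let $\mathcal H^*$ be the set of AOHs with $\pi^*[h]=1$. We bound

$$\Phi=\sum_{h\in\mathcal H^*}Z(h,\pi^*(h))$$

from both sides.

*Upper bound.* Fix an update with current policy $\pi$, and a stage $t$. Consider two policies that follow $\pi^*$ before stage $t$ and $\pi$ after it. At stage $t$, one maximizes $q(h,\cdot)$ and the other minimizes it. Their scores differ by at most 1, so

$$\sum_{h\in\mathcal H^*\text{ at stage }t}r(h)\le\sum_{h\in\mathcal H^*\text{ at stage }t}\Big(\max_aq(h,a)-\min_aq(h,a)\Big)\le1.\tag{5.1}$$

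At the end, therefore, $\sum_{h\in\mathcal H^*}s(h)\le1+HT$.

We always have $Z(h,a)\le s(h)$. If $h$ is not skipped, then $r\le\kappa s$. By (3.2), the update then increases $\|Z^+\|_2^2$ by at most

$$3A\kappa rs\le2A\kappa\big((s+r)^2-s^2\big).$$

Hence $Z(h,a)\le\sqrt{2A\kappa}\,s(h)\le\delta s(h)/(2H)$, and so $\Phi\le(\delta T+1)/2$.

*Lower bound.* Inequality (5.1) holds with any deterministic policy in place of $\pi^*$, so $r(h)\le1$ for every $h$. Thus $s(h)$ stays between $1/(2M)$ and $2T$. Each time that $h$ is an outlier, $s(h)$ grows by a factor exceeding $1+\kappa\ge2^\kappa$. This happens at most

$$L=\kappa^{-1}\log_2(4MT)$$

times. A last-stage AOH is therefore skipped at most $HL$ times. Call an update *bad* if the skipped last-stage AOHs have $\mu$-probability above $\delta$. There are at most $HL/\delta$ bad updates.

For a given update, let $\pi'$ follow the current policy $\pi$ at skipped AOHs and $\pi^*$ elsewhere. In (3.1), skipped AOHs contribute zero. At the others $\pi'[h]=\pi^*[h]$, since none of their prefixes is skipped. The update therefore changes $\Phi$ by exactly $f(\pi')-f(\pi)$.

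This change is always at least $-1$. If the update is not bad, then $\pi'$ is a mixture of members of $K$, obtained by drawing its actions at skipped AOHs in advance. The change is then at least $\delta$. Hence $\Phi\ge\delta T-2HL/\delta$.

*Conclusion.* The two bounds give $T\le5HL/\delta^2\le C\log_2(4MT)$. Since $\log_2(4MT)\le\log_2(8MC)+T/(2C)$, the lemma follows. ∎

### 5.2 Proof of Theorem 3

Let $\delta=\eta/4$. Give each agent a cautious learner, and write $\sigma=(\sigma_1,\sigma_2)$ for their current policies. A *script* is a sequence of instructions of two kinds:

- update the learner of agent $i$ with $\hat V_i^\theta$, the value under the member $\theta$ of its family;
- update the learner of agent $j$ with $V_i(\sigma_i,\cdot)$, the true value of its partner.

The algorithm enumerates all scripts whose length is at most the sum of the two bounds of Lemma 5. This length is polynomial, because $\log M$ is. It returns the resulting joint policy with the highest team value. By Lemma 3 it uses polynomial space. It remains to show that a good script exists.

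Let $\pi^*$ be a deterministic optimal joint policy, and put $V_i^*=V_i(\pi^*)$. Define $K_i$ from $\pi_i^*$ and the distribution of agent $i$'s last AOH and action under $\pi^*$. Any pair in $K_1\times K_2$ acts as $\pi^*$ does on a set of trajectories of probability at least $1-2\delta$. Therefore

$$V_i(\pi_1,\pi_2)\ge V_i^*-2\delta\qquad\text{for all }(\pi_1,\pi_2)\in K_1\times K_2.\tag{5.2}$$

Suppose that $V_i(\sigma)<V_i^*-2\varepsilon-4\delta$ for some $i$. We claim that some instruction is a correction. If $V_i(\sigma_i,\cdot)$ is not a correction for $\sigma_j$, then some $\pi_j\in K_j$ satisfies

$$V_i(\sigma_i,\pi_j)<V_i(\sigma)+\delta<V_i^*-2\varepsilon-3\delta.$$

Let $\theta$ describe this deterministic policy in value. Then $\hat V_i^\theta(\sigma_i)<V_i^*-\varepsilon-3\delta$. By (5.2), on the other hand, $\hat V_i^\theta(\pi_i)\ge V_i^*-\varepsilon-2\delta$ for every $\pi_i\in K_i$. So $\hat V_i^\theta$ is a correction for $\sigma_i$, which proves the claim.

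Starting from the empty script, append a correction as long as such an $i$ exists. By Lemma 5 this stops within the allowed length. At that point $V_i(\sigma)\ge V_i^*-2\varepsilon-\eta$ for both agents. ∎

## 6. Limits of Influence Search

We now show that the preceding guarantees for teams cannot be improved, unless complexity classes collapse. Fix binary fractions $\varepsilon,\gamma\in(0,\frac12)$. Given a two-agent LFM, two families and a number $v$, the problem $\mathrm{Search}(\varepsilon,\gamma)$ is to distinguish:

- **yes:** some $\varepsilon$-described joint policy has team value at least $v$;
- **no:** $V^*<v-\gamma$.

It has four versions. Descriptions may be in total variation or in value, and we may or may not be promised that all deterministic policies are described.

**Theorem 4.** *If $\gamma<2\varepsilon$, all four versions are NEXP-complete. If $\gamma>2\varepsilon$, they are complete for the following classes:*

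| | Total variation | Value |
|---|---|---|
| No promise | PSPACE | EXP |
| All deterministic policies described | PSPACE | PSPACE |

**Theorem 5.** *Fix $\xi\in(0,1)$. Given a three-agent LFM and one incoming influence model per agent, it is NEXP-hard to distinguish the following cases: the models $0$-describe an optimal joint policy of team value $1/3$, or $V^*\le\xi/3$. This holds even if the models depend only on the stage.*

### 6.1 Verifiers as Local-Form Models

We use four published results. In each, a randomized polynomial-time verifier exchanges private messages with provers, and $\xi>0$ is any constant.

- **(IP)** Every PSPACE language has a one-prover protocol that accepts members with probability 1 and non-members with probability at most $\xi$ (Shamir, 1992).
- **(MIP)** Every NEXP language has such a protocol with two provers and one round (Feige & Lovász, 1992).
- **(HP)** Every EXP language has a two-prover protocol with errors at most $\xi$ whose honest provers are deterministic and run in exponential time (Babai, Fortnow & Lund, 1991).
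- **(RG)** Every EXP language has a refereed game in which one player claims membership and the other denies it. The player who is right can win with probability at least $1-\xi$ against every opponent (Feige & Kilian, 1997).

A verifier can be simulated by a 2DBN of polynomial size and bounded in-degree, with a Boolean factor for each gate, memory cell and clock tick. The agents are the provers. They receive message bits as observations and send them as actions, on a fixed schedule.

To *pay* an agent, the verifier sets a payment bit that acts only on the last transition. This bit switches on a flag in the agent's local state. The flag never switches off, and switching it on gives reward 1. There are no other rewards, so returns lie in $[0,1]$ for all values of the sources.

For (MIP) we use a specific layout. A fresh fair coin is drawn at every stage, outside all local states. Each prover's local state records the coins in hidden factors, computes that prover's question, and shows it only that question. The verifier lies outside all local states. It records the same coins and both answers. The only influence source of an unpaid prover is then the coin, which is independent of its local history.

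### 6.2 Proof of Theorem 4

*Upper bounds.* All versions are in NEXP, since we can guess a deterministic joint policy and test whether its value is at least $v$. For $\gamma>2\varepsilon$, Theorems 2 and 3 give the three PSPACE entries.

For the remaining entry, enumerate $\theta_1,\theta_2$. For each $i$, maximize $\hat V_i(\pi_i)$ subject to $\hat I_j$ $\varepsilon$-describing $\pi_i$ in value. In the variables $\pi_i[h,a]$ this is a linear program of exponential dimension (the sequence form of Koller, Megiddo & von Stengel, 1994). Backward induction finds violated constraints, so the ellipsoid method solves it in exponential time. As in Theorem 2, the right parameters give a pair that loses at most $2\varepsilon$.

*PSPACE-hardness.* Put a separate copy of the (IP) verifier inside each agent's local state, and pay on acceptance. There are no influence sources, so all policies are described exactly. The optimum is either 1 or at most $\xi$.

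*NEXP-hardness for $\gamma<2\varepsilon$.* Use the (MIP) layout. On acceptance, pay both agents with probability $2\varepsilon$. Let each family consist of one model, in which coins are fair and payment has probability $\varepsilon$.

This model is exact before the last transition. At that transition the true conditional probability of payment lies in $[0,2\varepsilon]$. The model thus $\varepsilon$-describes every policy. The optimum is either $2\varepsilon$ or at most $2\varepsilon\xi$. Take $v=2\varepsilon$, and $\xi$ so small that $2\varepsilon\xi<2\varepsilon-\gamma$.

*EXP-hardness for descriptions in value without the promise.* Let $\mathcal L$ be in EXP, and fix an (HP) protocol for it. Let $\mathcal L'$ consist of the pairs $(\omega,\tau)$ such that $\omega\in\mathcal L$ and $\tau$ is a conversation of prover 1 in which all its messages are the honest ones. Then $\mathcal L'$ is in EXP. On input $\omega$, a verifier outside the local states proceeds as follows.

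1. Run the (HP) protocol. If it accepts, pay both agents.
2. Otherwise, show the conversation $\tau$ of agent 1 to both agents. Run the (RG) game for $\mathcal L'$ on $(\omega,\tau)$ with fresh coins, with agent 1 claiming membership. Pay only the partner of the winner.

For every joint policy, $V=(1+\Pr(\text{accept}))/2$. If $\omega\notin\mathcal L$, then $V^*\le(1+\xi)/2$.

If $\omega\in\mathcal L$, let $\pi_i^*$ be honest in step 1 and use the winning strategy in step 2 whenever it is right. Then $V(\pi^*)\ge1-\xi$. We check that $\pi^*$ is described in value.

Under $\pi_1^*$ the conversation $\tau$ is always honest, so agent 1 is right in step 2. Hence $V_2(\pi_1^*,\pi_2)\ge1-\xi$ for every $\pi_2$. Under $\pi_2^*$, a run with honest $\tau$ coincides with the run of two honest provers on the same coins. Step 2 is therefore reached with an honest $\tau$ with probability at most $\xi$. In all other runs of step 2, agent 2 is right. Hence $V_1(\pi_1,\pi_2^*)\ge1-2\xi$ for every $\pi_1$.

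The models in which message bits are zero and payment is certain thus $2\xi$-describe $\pi^*$ in value. Take $v=1-\xi$, and $\xi$ so small that $2\xi\le\varepsilon$ and $(1+\xi)/2<v-\gamma$. ∎

### 6.3 Proof of Theorem 5

Use the (MIP) layout with agents 1 and 2 as unpaid provers. Agent 3 has one action, one observation and only the flag as its local state. It is paid on acceptance.

Give agents 1 and 2 the model of fair coins, which is exact for all policies. Give agent 3 the model in which payment is certain. If the input is in the language, this model is exact for the honest provers, whose team value $1/3$ is optimal. Otherwise $V^*\le\xi/3$. ∎

## 7. Related Work

### 7.1 Influences and Weak Coupling

Searching over summaries of interaction goes back to Becker et al. (2003) and Petrik and Zilberstein (2009), who exploit an explicit parameter space. Witwicki and Durfee (2010) recover policies from influences in transition-decoupled POMDPs by mathematical programming. The natural extension of that approach is the linear program of Section 6.2, which has exponential size. Theorem 1 needs only polynomial space, and restricts neither the interaction nor the number of histories that the influence distinguishes. This complements Allen and Zilberstein (2009), who show that mild relaxations of independence already restore NEXP-hardness.

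Congeduti, Mey and Oliehoek (2021) bound the loss of a single best response to an approximate influence. Suau et al. (2022) train many agents in local simulators with learned influences. Both obtain influences from known policies.

If both agents have the *same* reward, the team guarantee of Theorem 2 is easy: one agent best responds to its model, and the other best responds to that agent. The difficulty arises with distinct local rewards, where each agent must weigh its own reward against its influence on the other.

### 7.2 Regret Minimization and Games

Lemma 2 follows the idea of running one learner per state, used by Even-Dar, Kakade and Mansour (2009). The procedure Match is a form of game-theoretic imitation learning (Syed & Schapire, 2007). Dann, Mansour and Mohri (2026) use no-regret learning to fit a simulator against adversarial policies, whereas we fit a policy to a given simulator.

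The closest complexity result that we know is by Gutoski and Wu (2013), from whom we take the idea of nesting two learners to obtain a polynomial-space algorithm. They treat games in which the referee finishes with one player before turning to the other. Our agents interact in an arbitrarily interleaved way, and domination by the influence model takes the place of that restriction.

Discarding outliers in online learning has been studied by van Erven et al. (2021). Describing a large object by the corrections that a learner needs is an idea used by Aaronson (2005). We are not aware of an earlier bound like Lemma 5, which is logarithmic in the number of histories although the observation law may change at every update.

## 8. Conclusion, Discussion and Future Work

For two agents, influence-based abstraction can be inverted in polynomial space. A short description of the influences of one good joint policy therefore brings approximate team planning down from NEXP to PSPACE, with a sharp threshold at twice the error of the description.

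The lower bounds also indicate what an influence representation should contain. Predicting an agent's whole local trajectory, rather than only its value, makes the difference between PSPACE and EXP. Beyond two agents, incoming influences are enough for best responses but not for recovering a plan, while adding outgoing influences makes recovery possible again.

Our algorithms still take exponential time, which is to be expected for PSPACE-hard problems, and their space bounds depend polynomially on $1/\eta$. We have not shown that the constants $4\varepsilon$ for equilibria and $2n\varepsilon$ for $n$ agents are optimal. Since Theorem 1 needs only polynomially many policy evaluations, a natural next step is to replace these by learned estimates.
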